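# The Latency Price of Faithful Aggregation in Federated Learning with Prescribed Participation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless federated learning (FL) systems often minimize round latency subject to prescribed participation rates, which are meant to protect learning quality. However, the rates fix how often a gateway trains, not with whom. Minimizing latency groups slow gateways together, and this changes both the expected weights and the variance of federated averaging. We ask how much latency must be paid to undo this effect without changing any rate. Let each round use $J$ channels, and allow $r$ times the optimal mean latency. For static latencies, we find the worst-case weight distortion in closed form. It equals an explicit function $\psi(r)$, decaying as $r^{-2}$, whenever $J/r$ is an integer, and it saturates at $r=J$. Under fading that is independent across gateways, it is $\Theta(\psi(\min\{r,\sqrt J\}))$, and the sampling variance is $\Theta(r^{-2}+J^{-1})$. Under arbitrarily correlated fading, no finite budget helps. The upper bounds for independent fading come from a random-deadline matching algorithm that also controls the entire latency tail. In particular, the $O(1/J)$ variance of random scheduling can be recovered at a latency factor of order $\sqrt J$, and this order is necessary.

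## I. Introduction

Synchronous FL over a wireless network proceeds at the pace of the slowest participant in each round. A scheduler that only pursues speed will starve slow participants, whose data may be essential. One remedy is to prescribe how often each of them must take part. Deng *et al.* [1] develop this approach for industrial networks with deep neural network (DNN) partition. They derive a participation rate $\Gamma_m$ for each of $M$ gateways and assign $J$ gateways to $J$ channels per round. They then minimize the average latency subject to these rates.

The base station (BS) in [1] applies federated averaging (FedAvg) [2], which divides the data size $D_m$ of each selected gateway by the total data size of that round. The convergence analysis [1, Appendices D and E] replaces the expectation of this ratio by the nominal weight $\xi_m\propto\Gamma_mD_m$. We show that the two agree only if the total data size is the same in every round. Latency minimization works against this condition. Training time grows with data size, so data-rich gateways tend to be scheduled together, where they dilute one another. This raises our question: *with the participation rates held fixed, how much latency does it cost to make FedAvg behave as the rates suggest?*

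Several lines of work are related. TiFL [3] deliberately groups clients of similar speed. The authors of [4]–[6] trade latency against convergence by tuning the probabilities of independent draws, or by choosing a fixed subset. They change the participation rates, whereas we fix the rates and optimize the dependence between selections. Clustered sampling [7] reduces variance through dependent selection but has no latency constraint. The work in [8] optimizes participation rates under intermittent availability.

The bias caused by per-round normalization is pointed out by Horváth *et al.* [9], who remove it by changing the aggregation rule. It is an instance of the classical bias of ratio estimators [10]. Changing the aggregation rule does not remove the variance caused by grouping, so we study both quantities. To our knowledge, the optimal trade-off with latency at fixed rates was not known for either. We obtain the following results.

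1. For static latencies, we give a closed form for the worst-case distortion of the aggregation weights (Theorem 2).
2. For independent fading, we convert any scheduling policy into one with the same rates, a latency tail at most $s$ times as large, and sampling variance $O(s^{-2}+J^{-1})$ (Theorem 3). The constants do not depend on $M$, the rates, or the fading laws.
3. We prove matching lower bounds. Extra latency stops helping at factor $J$ for static latencies, at order $\sqrt J$ for independent fading, and immediately for correlated fading (Theorems 1, 2 and 4).
4. We show that the best worst-case guarantee on latency times variance is of order $1/\sqrt J$ times the optimal latency. Latency-optimal scheduling and random scheduling both miss this by a factor of order $\sqrt J$ (Corollary 1).

Section II collects standard tools, and Section III sets up the problem. Section IV analyzes the weights, Section V presents the algorithm, and Section VI proves its optimality and studies convergence. Section VII concludes.

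## II. Preliminaries

### A. Sections of Polytopes

Let $P$ be a polytope, $f$ an affine function, and $y\in P$. Each vertex of $P\cap\{f=f(y)\}$ lies on a face of $P$ of dimension at most one. Hence $y$ is a convex combination of points on edges of $P$ at which $f$ equals $f(y)$. We call this *slicing*. Its use for sampling with fixed inclusion probabilities comes from the cube method of Deville and Tillé [11].

### B. The Efron–Stein Inequality

Let $f$ be a bounded vector-valued function of $M$ independent variables, and let $f_m$ be any function of all but the $m$-th variable. Applying [12, Theorem 3.1] to each coordinate gives
$$\mathbb E\|f-\mathbb Ef\|^2\le\sum_m\mathbb E\|f-f_m\|^2. \tag{1}$$

### C. Best Matchings

Consider a weighted bipartite graph between gateways and channels in which distinct matchings have distinct weights. Its *best* matching is the heaviest among those of maximum cardinality. We need a standard alternating-path fact.

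**Lemma 1.** *Let $I$ and $I'$ be the best matchings of graphs $\mathcal G\supseteq\mathcal G'$ with the same edge weights, and let $S,S'$ be their gateway sets. Then $|S\triangle S'|\le2|I\setminus\mathcal G'|$.*

*Proof:* Each component of $I\triangle I'$ is an alternating path or cycle. If one lay inside $\mathcal G'$, we could switch it in either matching. The two resulting changes in (cardinality, weight) are opposite and nonzero, so one of the matchings would improve. Thus every component contains an edge of $I\setminus\mathcal G'$. Every gateway in $S\triangle S'$ is an endpoint of a component. ∎

## III. System Model

### A. Scheduling Model

As in [1], let $\Lambda_{m,j}(t)\in[0,\infty]$ be the delay of gateway $m$ on channel $j$ in round $t$, after its DNN partition points, frequencies and power have been optimized. The value $\infty$ represents a violated energy or memory constraint. The matrices $\Lambda(t)$ are IID over rounds and are observed before scheduling. We consider three nested classes of laws.

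- **Static (sta):** $\Lambda$ is deterministic.
- **Independent (ind):** the rows of $\Lambda$ are independent. This holds when fading, interference and energy arrivals are independent across shop floors. Entries within a row may be dependent.
- **Arbitrary (all):** there is no restriction.

An *assignment* $I$ is a matching that covers all $J$ channels. Its gateway set is $S$, and its latency is $\tau=\max_{(m,j)\in I}\Lambda_{m,j}$. A *policy* $\pi$ is a randomized map from $\Lambda$ to assignments, and $\bar\tau(\pi)$ is its mean latency. The decision of any causal scheduler in a uniformly chosen round is a policy, so our lower bounds also cover time averages of such schedulers.

The rates satisfy $\sum_m\Gamma_m=J$. (If the cap at one in [1] is active, read $\Gamma$ as the rates realized by an optimal policy.) A policy is *admissible* if $\Pr(m\in S)=\Gamma_m$ for all $m$. Let $\varphi^{\rm opt}$ be the least mean latency of an admissible policy, assumed finite.

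Policies form a bounded, closed, convex subset of an $L^2$ space. Every sequence of policies therefore has a weakly convergent subsequence, along which the law of $S$ and each probability $\Pr(\tau>x)$ converge. By Fatou's lemma, $\varphi^{\rm opt}$ is attained.

### B. Aggregation Model

Scale the data sizes so that $1\le D_m\le\kappa$, where $\kappa>1$, and put $a=\kappa-1$. For any family $(g_m)$, write $g(S)=\sum_{m\in S}g_m$. Let $Z=D(S)$ and $\mu=\mathbb EZ$. The *effective* and *nominal* weights are
$$\omega_m=\mathbb E\left[\frac{\mathbb 1\{m\in S\}D_m}{Z}\right],\qquad \xi_m=\frac{\Pr(m\in S)D_m}{\mu}.$$

**Definition 1.** The *distortion* and *sampling variance* of a policy are
$$\mathsf d=\max_{B\subseteq\{1,\dots,M\}}|\omega(B)-\xi(B)|,\qquad \mathsf v=\sup_{\|g_m\|\le1}\frac{\mathbb E\|g(S)-\mathbb Eg(S)\|^2}{J^2}.$$
The supremum is over vectors $g_1,\dots,g_M$ in any Euclidean space.

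Both quantities lie in $[0,1]$ and depend only on the law of $S$. Theorem 5 relates them to the error floor and the speed of FedAvg.

### C. Problem Formulation

Fix $J$, $\kappa$ and a budget $r\ge1$. For a class $\mathcal C$ of laws, define
$$\mathsf D_{\mathcal C}(r)=\sup\ \inf\{\mathsf d(\pi):\ \pi\text{ admissible},\ \bar\tau(\pi)\le r\varphi^{\rm opt}\}.$$
The supremum is over $M$, the rates, the data sizes and the laws in $\mathcal C$. Define $\mathsf V_{\mathcal C}(r)$ in the same way from $\mathsf v$.

Our answers involve the decreasing function
$$\psi(r)=\frac{\kappa a}{(r+a)(\sqrt{r+a}+\sqrt r)^2},\qquad \frac{\kappa a}{4(r+a)^2}\le\psi(r)\le\frac{\kappa a}{(r+a)^2}. \tag{2}$$

## IV. Distortion of the Aggregation Weights

We begin with what the rates alone guarantee.

**Theorem 1.** *A policy has $\mathsf d=0$ if and only if $Z$ is almost surely constant. Every policy satisfies*
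$$\mathsf d\le\frac{\kappa a}{4}\,\mathsf v,\qquad \mathsf d\le\psi(1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{3}$$
*Moreover, $\mathsf D_{\rm all}(r)=\psi(1)$ and $\mathsf V_{\rm all}(r)=1$ for every $r\ge1$.*

*Proof:* Given in Appendix A. ∎

Correlated outages can thus force the largest possible distortion at any budget. For static latencies, a budget helps by a precise amount.

**Theorem 2.** *For every $r\ge1$,*
$$\psi(\min\{r,J\})\le\mathsf D_{\rm sta}(r)\le\psi\left(\frac{J}{\lceil J/r\rceil}\right).$$
*In particular, $\mathsf D_{\rm sta}(r)=\psi(r)$ when $J/r$ is an integer, and $\mathsf D_{\rm sta}(r)=\psi(J)$ when $r\ge J$.*

*Proof:* Given in Appendix B. ∎

At $r=1$, Theorem 2 shows that solving the scheduling problem of [1] exactly can produce the largest possible distortion, however many channels there are. The example only needs data-rich gateways to be slower than the others.

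For illustration, take $M=6$ and $J=3$ as in [1], with $\kappa=4$. The worst-case distortion is then $0.333$, $0.238$ and $0.114$ at $r=1$, $1.5$ and $3$, respectively.

## V. Random-Deadline Matching Algorithm

The proof of Theorem 2 exchanges gateways between a slow round and a fast round. This fails under fading, since a gateway that is usable in one round may be unusable in the other. We instead relax the latency of a reference policy at random and choose a new assignment within the relaxed deadline.

### A. Algorithm Design

Fix an integer $s\ge2$ and an admissible reference policy $\pi^\circ$ with finite mean latency. Let $I^\circ$ be its assignment and $\lambda$ its latency. Define the quantiles
$$x_k=\min\{x\ge0:\Pr(\lambda>x)\le k/s^2\},\qquad k=1,\dots,s,$$
so that $x_1\ge\dots\ge x_s$. Let $N_k(I)$ count the edges of $I$ with $\Lambda_{m,j}>x_k$, and put
$$Y(I)=\big((\mathbb 1\{m\in S\})_{m\le M},\ (N_k(I))_{2\le k\le s}\big).$$
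The algorithm maintains a price vector $\theta=((q_m),(c_k))$, with one price for each coordinate of $Y$.

**Algorithm 1: Random-deadline matching.** Initialize $\theta=0$. In each round $t=1,\dots,T$:

1. Observe $\Lambda$ and simulate $\pi^\circ$ to obtain $I^\circ$ and $\lambda$.
2. If $\lambda\le x_s$, declare the round *regular* with probability $(1-1/s)/\Pr(\lambda\le x_s)$.
3. In a regular round, draw $\ell$ uniformly from $\{2,\dots,s\}$ and set the deadline $\hat x=x_\ell$. Otherwise set $\ell=2$ and $\hat x=\max\{x_1,\lambda\}$.
4. With fresh independent standard Gaussians $G_{m,j}$, set
$$U_{m,j}=q_m+\sum_{k=2}^sc_k\mathbb 1\{\Lambda_{m,j}>x_k\}+G_{m,j}.$$
5. Schedule the assignment $I$ of largest total weight $U(I)$ among those with latency at most $\hat x$.
6. Update $\theta\leftarrow\theta+T^{-1/2}(Y(I^\circ)-Y(I))$.

Step 5 is feasible because $\hat x\ge\lambda$. The prices $q_m$ play the role of the virtual queues in [1]. The prices $c_k$ keep the algorithm from using slow links more often than the reference does.

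Implementing marginals by maximum-weight allocation is familiar from mechanism design [13], and smoothing a maximizer by noise is the method of perturbed optimizers [14]. The new ingredients are the deadline law and the use of the counts $N_k$ to limit how much the selected set varies with the deadline.

### B. Guarantee and Complexity

**Theorem 3.** *Suppose that the rows of $\Lambda$ are independent. There is an admissible policy satisfying*
$$\Pr(\tau>x)\le s\Pr(\lambda>x)\quad\text{for all }x\ge0, \tag{4}$$
$$\sqrt{\mathsf v}\le\frac7s+\sqrt{\frac{12}{J}}. \tag{5}$$
*Algorithm 1 satisfies (4) in every round. Its time average meets the participation rates and (5) up to an additive error $CT^{-1/4}$, where $C$ depends only on $M$, $J$ and $s$.*

*Proof:* Given in Appendix C. ∎

Integrating (4) gives $\bar\tau\le s\,\bar\tau(\pi^\circ)$. Each round needs one call to the reference policy and one run of the Hungarian method. Beyond the reference policy, the algorithm uses only the $s$ quantiles and $\Pr(\lambda\le x_s)$. It needs neither gradients nor data sizes.

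## VI. Performance Analysis

### A. Optimality under Independent Fading

**Theorem 4.** *Let $r\ge1$ and $r_*=\min\{r,\sqrt J\}$. Then*
$$\frac{\psi(r_*)}{16}\le\mathsf D_{\rm ind}(r)\le196\,\psi(r_*),$$
$$\frac1{r_*^2}\le\mathsf V_{\rm sta}(r)\le\mathsf V_{\rm ind}(r)\le\frac{144}{r_*^2}.$$

*Proof:* Given in Appendix D. ∎

The orders are sharp simultaneously in $r$, $J$ and $\kappa$. Up to $r=\sqrt J$, independent fading is no worse than static latencies, apart from constants. Beyond that point, for fixed $\kappa$, the distortion stays at order $1/J$, whereas static latencies allow order $1/J^2$.

### B. FL Convergence Analysis

Let $F_m$ be the loss of gateway $m$, and let $F_\xi=\sum_m\xi_mF_m$ be the objective that the rates are meant to produce. To isolate the effect of scheduling, we use exact local gradients and apply the policy independently in each round. The upper bound below follows the standard analysis of biased stochastic gradients [15].

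**Theorem 5.** *Suppose that $F_\xi$ is $L$-smooth and $\|\nabla F_m-\nabla F_\xi\|\le\delta$ for all $m$. FedAvg with one local step of size $\beta\le1/L$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\xi(W^t)\|^2\le\frac{2(F_\xi(W^0)-\inf F_\xi)}{\beta T}+L\beta\kappa^2\delta^2\mathsf v+4\delta^2\mathsf d^2. \tag{6}$$
*If the BS divides the weighted sum of updates by $\mu$ instead of $Z$, the last term disappears.*

*Conversely, for every policy there are such losses with $L=1$ for which FedAvg has $\liminf_t\mathbb E\|\nabla F_\xi(W^t)\|^2\ge\delta^2\mathsf d^2$. This holds for any number of local steps and any $0<\beta\le1$.*

*Proof:* Given in Appendix E. ∎

Distortion therefore determines the error floor of FedAvg up to a constant. Once that floor is removed, optimizing $\beta$ in (6) gives a round count whose leading term at high accuracy is proportional to $\mathsf v$. The corresponding training time is proportional to $\bar\tau\,\mathsf v$.

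**Corollary 1.** *With independent rows, some admissible policy has $\bar\tau\,\mathsf v\le147\varphi^{\rm opt}/\sqrt J$. For $J\ge2$, each of the following occurs in some static instance with $\varphi^{\rm opt}>0$:*

1. *Every admissible policy has $\bar\tau\,\mathsf v\ge\varphi^{\rm opt}/(2\sqrt J)$.*
2. *Every latency-optimal policy has $\bar\tau\,\mathsf v=\varphi^{\rm opt}$.*
3. *Uniform random scheduling is admissible and has $\bar\tau\,\mathsf v\ge0.3\,\varphi^{\rm opt}$.*

*Proof:* Given in Appendix E. ∎

## VII. Conclusion

We have determined the latency needed to make FedAvg respect prescribed participation rates. Distortion and variance both fall quadratically in the latency budget until they reach a floor, and the fading model determines that floor. Under independent fading, a budget of order $\sqrt J$ is necessary and sufficient in the worst case to reach both floors.

Some questions remain. The constants in Theorem 4 are large, so its upper bounds are informative only when $r$ and $J$ are large, and we have not tested Algorithm 1 experimentally. Corollary 1 concerns the factor $\bar\tau\,\mathsf v$ arising from (6). It is not a lower bound on training time for methods that store past updates or correlate their selections across rounds.

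## Appendix A: Proof of Theorem 1

We first establish two lemmas.

**Lemma 2.** *A law supported on two $J$-sets $S,S'$ with $|S\setminus S'|\le k$ has distortion at most $\psi(J/k)$. The same bound holds for any mixture of such laws that all have the same mean size $\mu$.*

*Proof:* The case $S=S'$ is trivial. Since $\psi$ decreases, we may assume $|S\setminus S'|=k$. Put $r=J/k$, assume $\varrho=D(S)/D(S')\ge1$, and let $p$ be the probability of $S$. Let $\omega^S$ and $\omega^{S'}$ be the normalized weight vectors of the two sets. Then
$$\xi-\omega=\left(\frac{p\varrho}{p\varrho+1-p}-p\right)(\omega^S-\omega^{S'}).$$
For $0<p<1$, the Cauchy–Schwarz inequality bounds the scalar factor:
$$\frac{\varrho-1}{\varrho/(1-p)+1/p}\le\frac{\varrho-1}{(\sqrt\varrho+1)^2}=\frac{\sqrt\varrho-1}{\sqrt\varrho+1}.$$

Let $Z_0=D(S\cap S')\ge J-k$. Since $D(S)\le Z_0+k\kappa$ and $D(S')\ge Z_0+k$, we have $\varrho\le1+a/r$. The total variation distance between $\omega^S$ and $\omega^{S'}$ is
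$$1-\frac{Z_0}{D(S)}\le\frac{k\kappa}{J-k+k\kappa}=\frac{\kappa}{r+a}.$$
Multiplying the two bounds gives $\psi(r)$.

On laws with a common mean size, both $\omega$ and $\xi$ are linear in the law. This proves the claim for mixtures. ∎

Call a gateway *large* if its size is $\kappa$, and *small* if its size is $1$.

**Lemma 3.** *Suppose that every gateway is large or small. Let $X$ be the fraction of $S$ that is large. If $\mathbb EX=p>0$ and $\Pr(X>0)\le\alpha$, then*
$$\mathsf d\ge\frac{\kappa p}{1+ap}-\frac{\kappa p}{1+ap/\alpha},\qquad \mathsf v\ge4p^2\left(\frac1\alpha-1\right). \tag{7}$$
*In particular, if $p=p_r:=(\sqrt{1+a/r}-1)/a$ and $\alpha=rp$, then $\mathsf d\ge\psi(r)$.*

*Proof:* Let $h(x)=\kappa x/(1+ax)$, which is concave. The large gateways have nominal weight $h(p)$ and effective weight $\mathbb Eh(X)$. With $\alpha'=\Pr(X>0)$, Jensen's inequality on $\{X>0\}$ gives
$$\mathbb Eh(X)\le\alpha'h(p/\alpha')\le\frac{\kappa p}{1+ap/\alpha}.$$
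Taking $g_m=\pm1$ according to type gives $\mathsf v\ge4\operatorname{Var}X$, and $\mathbb EX^2\ge p^2/\alpha$ by Cauchy–Schwarz.

For the last claim, put $\varrho=1+a/r$. The first bound in (7) becomes $\kappa(\sqrt\varrho-1)^2/(a\varrho)=\psi(r)$. ∎

We now prove the theorem. Since $|S|=J$,
$$\sum_m\frac{\omega_m-\xi_m}{D_m}=J\left(\mathbb E\frac1Z-\frac1\mu\right).$$
By strict convexity, $\mathsf d=0$ forces $Z$ to be constant. The converse is immediate.

Next, fix $B$ and let $R=\sum_{m\in S}D_m(\mathbb 1\{m\in B\}-\xi(B))$, so that $\mathbb ER=0$. As in the classical ratio-bias calculation [10],
$$\omega(B)-\xi(B)=\mathbb E\frac RZ=-\mathbb E\frac{R(Z-\mu)}{Z\mu}.$$
The coefficients of $R$ lie in an interval of length $\kappa$, and those of $Z$ in an interval of length $a$. Because $|S|$ is fixed, centering these intervals leaves the variances unchanged. Hence
$$\operatorname{Var}R\le\kappa^2J^2\mathsf v/4,\qquad \operatorname{Var}Z\le a^2J^2\mathsf v/4.$$
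Cauchy–Schwarz and $Z\mu\ge J^2$ give the first bound in (3).

Slicing the simplex of laws by mean size writes any law of $S$ as a mixture of laws with mean size $\mu$, each supported on at most two sets. Lemma 2 with $k=J$ gives the second bound in (3).

Finally, take $J$ large gateways of rate $p$ and $J$ small gateways of rate $1-p$. With probability $p$, let all large gateways have latency $1$ and all small ones latency $\infty$. Otherwise, reverse the roles. Finite mean latency forces $\Pr(X>0)=p$. Lemma 3 gives $\mathsf d\ge\psi(1)$ when $p=p_1$, and $\mathsf v\ge1$ when $p=1/2$. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* Let $k=\lceil J/r\rceil$, and let $\mu=\sum_m\Gamma_mD_m$. Call a law *good* if it has mean size $\mu$ and distortion at most $\psi(J/k)$. Mixtures of good laws are good, by the linearity noted in Lemma 2.

Slice an optimal policy into laws of mean size $\mu$, each supported on at most two assignments. A law on one assignment is already good. It suffices to replace each remaining law by a good one with the same rates and at most $J/k\le r$ times its mean latency.

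Suppose that the law plays $I$ with probability $p$ and $I'$ otherwise. Let the gateway sets be $S,S'$ and the latencies be $\tau\ge\tau'$. Both assignments cover all channels, so $I\triangle I'$ consists of cycles and $n\le J$ paths. Each path joins a gateway of $S\setminus S'$ to one of $S'\setminus S$.

For $u\in\{0,1\}^J$, obtain the assignment $I_u$ from $I'$ by switching each path $i\le n$ with $u_i=1$. The coordinates beyond $n$ have no effect. This family has three properties:

- The indicator vector of its gateway set $S_u$ is affine in $u$, with $S_{\mathbf 0}=S'$ and $S_{\mathbf 1}=S$.
- Changing one coordinate of $u$ exchanges at most one gateway.
- The assignment $I_{\mathbf 0}$ has latency $\tau'$, and every $I_u$ has latency at most $\tau$.

Any law of $u$ with mean $p\mathbf 1$ therefore preserves the rates. Extend $u\mapsto D(S_u)$ affinely to $[0,1]^J$. By slicing the cube and applying Lemma 2, every point of the cube with size $\mu$ is the mean of a good law.

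If $p\ge k/J$, use a good law with mean $p\mathbf 1$.

If $p<k/J$, start from the law that equals $\mathbf 0$ with probability $1-pJ/k$ and is otherwise uniform on the vectors with $k$ ones. Its mean is $p\mathbf 1$. Slice it into laws of mean size $\mu$, each supported on at most two points. Those whose support contains $\mathbf 0$ are good by Lemma 2. Replace each of the others by a good law with the same mean. This does not reduce the probability of $\mathbf 0$.

In both cases we obtain a good law with mean $p\mathbf 1$ and $\Pr(u\ne\mathbf 0)\le pJ/k$. Its mean latency is at most
$$\tau'+\frac{pJ}{k}(\tau-\tau')\le\frac Jk\big(p\tau+(1-p)\tau'\big).$$

*Lower bound.* Let $\mathcal I(p)$ be the instance with $J$ large gateways of latency $1$ and rate $p$, and $J$ small gateways of latency $0$ and rate $1-p$. Here $\bar\tau=\Pr(X>0)\ge\mathbb EX=p$, with equality exactly when $X\in\{0,1\}$ almost surely. Thus $\varphi^{\rm opt}=p$.

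The budget gives $\Pr(X>0)\le rp$. Also $\Pr(X>0)\le Jp$, because $X>0$ implies $X\ge1/J$. Lemma 3 with $p=p_{\min\{r,J\}}$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal R$ be the event that the round is regular. By construction, $\Pr(\mathcal R^c)=1/s$ and $\Pr(\mathcal R,\ell=k)=1/s$ for $2\le k\le s$. Given $\mathcal R$, the index $\ell$ is independent of $(\Lambda,G)$.

### Step 1: Latency

If $x\ge x_1$, then $\hat x>x$ implies $\lambda>x$, and (4) follows. Otherwise, let $k$ be the largest index with $x<x_k$. Then $\Pr(\lambda>x)>k/s^2$, while
$$\Pr(\hat x>x)\le\Pr(\mathcal R^c)+\Pr(\mathcal R,\ell\le k)=k/s.$$
Since $\tau\le\hat x$, inequality (4) holds for every $\theta$.

### Step 2: Variance at fixed prices

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$.

**Lemma 4.** *Fix $\theta$ and let $\epsilon=\|\mathbb E[Y(I)-Y(I^\circ)]\|$. For all vectors with $\|g_m\|\le1$,*
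$$\Big\|g(S)-\sum_m\Gamma_mg_m\Big\|_{L^2}\le\frac{7J}s+\sqrt{12J}+(7s+\sqrt M)\epsilon.$$

*Proof:* Put $\hat J=J+\epsilon s^2$. Since $N_k(I^\circ)\le J\,\mathbb 1\{\lambda>x_k\}$,
$$\mathbb EN_k(I)\le\hat Jk/s^2. \tag{8}$$

Let $\mathcal G(x)$ be the graph of edges with $\Lambda_{m,j}\le x$, weighted by $U$. Distinct matchings almost surely have distinct weights, and $I$ is the best matching of $\mathcal G(\hat x)$. Let $S_k$ be the gateway set of the best matching of $\mathcal G(x_k)$, which may have fewer than $J$ elements. On $\mathcal R$ we have $S=S_\ell$. Lemma 1 gives
$$\|g(S)-g(S_k)\|\le2N_k(I)\qquad\text{whenever }\hat x\ge x_k. \tag{9}$$

The set $S_k$ is a function of the $M$ independent rows of $(\Lambda,G)$. By Lemma 1, deleting gateway $m$ changes $g(S_k)$ by at most $2\cdot\mathbb 1\{m\in S_k\}$ in norm. Thus (1) yields
$$\mathbb E\|g(S_k)-\mathbb Eg(S_k)\|^2\le4J. \tag{10}$$

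Let $b_k=\mathbb E[g(S_k)\mid\mathcal R]$, and let $\bar b$ be the average of $b_2,\dots,b_s$. We bound the three terms of
$$g(S)-\bar b=[g(S)-g(S_\ell)]+[g(S_\ell)-b_\ell]+[b_\ell-\bar b].$$

*First term.* It vanishes on $\mathcal R$. On $\mathcal R^c$ we have $\ell=2$ and $\hat x\ge x_2$. By (8), (9) and $N_2\le J$, its second moment is at most
$$4J\,\mathbb EN_2(I)\le8\hat J^2/s^2.$$

*Second term.* A conditional mean minimizes the conditional squared error, so (10) gives $\mathbb E[\|g(S_k)-b_k\|^2\mathbb 1_{\mathcal R}]\le4J$ for each $k$. Averaging over $k$, the regular rounds contribute at most $4J$.

For the other rounds, apply Cauchy–Schwarz to the covariance of $g(S_2)$ and $\mathbb 1_{\mathcal R}$:
$$\|b_2-\mathbb Eg(S_2)\|^2\le4J\,\frac{\Pr(\mathcal R^c)}{\Pr(\mathcal R)}\le4J.$$
These rounds therefore contribute at most $\mathbb E\|g(S_2)-b_2\|^2\le8J$. The second moment of the second term is at most $12J$.

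*Third term.* For $2\le i<k\le s$, conditional independence gives
$$b_i-b_k=s\,\mathbb E\big[(g(S)-g(S_k))\,\mathbb 1\{\mathcal R,\ell=i\}\big].$$
The events on the right are disjoint for different $i$, and $\hat x\ge x_k$ on each of them. By (8) and (9),
$$\sum_{i=2}^{k-1}\|b_i-b_k\|\le2s\,\mathbb EN_k(I)\le\frac{2\hat Jk}{s}.$$
Helmert's identity for a sum of squared deviations now gives
$$\sum_{k=2}^s\|b_k-\bar b\|^2=\sum_{k=3}^s\frac{\big\|\sum_{i=2}^{k-1}(b_i-b_k)\big\|^2}{(k-1)(k-2)}\le\frac{4\hat J^2}{s^2}\sum_{k=3}^s\frac{k^2}{(k-1)(k-2)}.$$
The last sum is at most $2s$, since its terms begin $9/2,\ 8/3,\ 25/12$ and are below $2$ thereafter. As $\Pr(\ell=k)\le2/s$, the second moment of the third term is at most $16\hat J^2/s^2$.

By Minkowski's inequality and $4+\sqrt8<7$,
$$\|g(S)-\mathbb Eg(S)\|_{L^2}\le\|g(S)-\bar b\|_{L^2}\le7\hat J/s+\sqrt{12J}.$$
Finally, $\|\mathbb Eg(S)-\sum_m\Gamma_mg_m\|\le\sqrt M\epsilon$, because the reference policy is admissible. ∎

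### Step 3: Learning the prices

Define $\Psi(\theta)=\mathbb E[U(I)-U(I^\circ)]$. Since $I^\circ$ meets the deadline, $\Psi\ge0$. Also $\Psi(0)\le\sum_{m,j}\mathbb E|G_{m,j}|\le MJ$.

The integrand is uniformly Lipschitz in $\theta$, and for each $\theta$ the maximizer is almost surely unique. Dominated convergence gives
$$\nabla\Psi(\theta)=\mathbb E[Y(I)-Y(I^\circ)].$$

This gradient is Lipschitz. Indeed, given $(\Lambda,\hat x)$, the assignment $I$ is a fixed function of the Gaussian matrix $U$. Replacing $\theta$ by $\theta'$ shifts the mean of $U$ by at most $\sqrt{MJs}\,\|\theta-\theta'\|$ in Euclidean norm. By Pinsker's inequality, the law of $U$ changes by at most half that amount in total variation. Since $\|Y\|\le J\sqrt s$, we may take the Lipschitz constant $L_\Psi=sJ\sqrt{MJ}$.

The price update is a stochastic gradient step on $\Psi$ of size $\eta=T^{-1/2}$. With $\epsilon_t=\|\nabla\Psi(\theta_t)\|$,
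$$\mathbb E\Psi(\theta_{t+1})\le\mathbb E\Psi(\theta_t)-\eta\,\mathbb E\epsilon_t^2+2L_\Psi\eta^2sJ^2.$$
Summing over $t$ yields
$$\frac1T\sum_{t=1}^T\mathbb E\epsilon_t^2\le\frac{MJ+2L_\Psi sJ^2}{\sqrt T}.$$

Hence the time-average rates are within $O(T^{-1/4})$ of $\Gamma$. Apply Lemma 4 conditionally on $\theta_t$, and then Minkowski's inequality over a uniformly chosen round. This gives (5) up to $O(T^{-1/4})$, uniformly in $g$.

Finally, take a weakly convergent subsequence of the time-average policies as $T\to\infty$. By Section III-A, the limit is admissible and satisfies (4) and (5). ∎

## Appendix D: Proof of Theorem 4

*Upper bounds.* If $r_*\le12$, an optimal policy already has $\mathsf v\le1\le144/r_*^2$. Otherwise, apply Theorem 3 to an optimal policy with $s=\lfloor r\rfloor\ge12r/13$. The resulting policy meets the budget and has $\sqrt{\mathsf v}\le12/r_*$.

In either case, (3) gives $\mathsf d\le36\kappa a/r_*^2$. If $a\le r_*/6$, this is at most $49\kappa a/(r_*+a)^2\le196\psi(r_*)$ by (2). If $a>r_*/6$, then (2) gives $196\psi(r_*)\ge1\ge\mathsf d$.

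*Lower bound on variance.* In the instance $\mathcal I(1/(2r))$, the budget forces $\Pr(X>0)\le1/2$. Lemma 3 gives $\mathsf v\ge1/r^2$.

Moreover, orthonormal vectors $g_m$ show that every admissible policy in every instance satisfies
$$\mathsf v\ge J^{-2}\sum_m\Gamma_m(1-\Gamma_m). \tag{11}$$
For uniform rates, the right side tends to $1/J$ as $M\to\infty$.

*Lower bound on distortion.* For $r\le\sqrt J$, Theorem 2 gives the bound $\psi(r)$.

For larger $r$, take $J$ large gateways of latency $1$ and $2J$ small gateways. Each small gateway independently has latency $1$ on all channels with probability $1/2$, and latency $\infty$ otherwise. Let $A\sim\mathrm{Bin}(2J,1/2)$ count the usable small gateways.

Let $\Gamma$ be the rates of the policy that selects $\min\{A,J\}$ usable small gateways and $(J-A)^+$ large ones, uniformly within each type. Any admissible policy with finite mean latency selects at least $(J-A)^+$ large gateways, and it has the same expected number of them. Therefore $X=(J-A)^+/J$ almost surely. It follows that $\Pr(X>0)\le1/2$ and
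$$p=\mathbb EX=\frac12\binom{2J}{J}4^{-J}\ge\frac1{4\sqrt J}.$$
Lemma 3 with $\alpha=1/2$ yields
$$\mathsf d\ge\frac{\kappa a}{(1/p+a)(1/p+2a)}\ge\frac{\kappa a}{16(\sqrt J+a)^2}\ge\frac{\psi(\sqrt J)}{16}.\qquad∎$$

## Appendix E: Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5:* Condition on $W^t$ and let $g_m=D_m(\nabla F_m-\nabla F_\xi)$. The update direction is $\nabla F_\xi+e$, where $e=g(S)/Z$. Since $\mathbb Eg(S)=0$, $\|g_m\|\le\kappa\delta$ and $Z\ge J$,
$$\mathbb E\|e\|^2\le\kappa^2\delta^2\mathsf v.$$
Also $\mathbb Ee=\sum_m(\omega_m-\xi_m)(\nabla F_m-\nabla F_\xi)$ has norm at most $2\delta\mathsf d$. Smoothness and $\beta L\le1$ give
$$\mathbb EF_\xi(W^{t+1})\le F_\xi(W^t)-\frac\beta2\|\nabla F_\xi(W^t)\|^2+\frac\beta2\|\mathbb Ee\|^2+\frac{L\beta^2}2\mathbb E\|e\|^2.$$
Summation proves (6). With $\mu$ in place of $Z$, we have $\mathbb Ee=0$ and the same bound on $\mathbb E\|e\|^2$.

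For the converse, let $B$ attain the maximum defining $\mathsf d$, and take $F_m(w)=\frac12(w-\delta\mathbb 1\{m\in B\})^2$. With $K$ local steps,
$$\mathbb EW^{t+1}-\delta\omega(B)=(1-\beta)^K\big(\mathbb EW^t-\delta\omega(B)\big).$$
Thus $\mathbb E\nabla F_\xi(W^t)\to\delta(\omega(B)-\xi(B))$, and Jensen's inequality gives the claim. ∎

*Proof of Corollary 1:* Apply Theorem 3 to an optimal policy with $s=\lceil2\sqrt J\rceil\le3\sqrt J$. Then $\mathsf v\le49/J$, which proves the upper bound.

For item 1, take $\mathcal I(p)$ with $p=1/(2\sqrt J)$, but use $2J$ small gateways of rate $(1-p)/2$. We still have $\varphi^{\rm opt}=p$ and $\bar\tau=\Pr(X>0)$. If $\bar\tau\le1/2$, Lemma 3 gives $\bar\tau\,\mathsf v\ge2p^2$. Otherwise, since all rates are at most $1/2$, (11) gives $\bar\tau\,\mathsf v\ge1/(4J)=p^2$.

For item 2, every optimal policy in $\mathcal I(1/2)$ has $\Pr(X>0)=1/2$. Hence $\mathsf v=1$ by Lemma 3.

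For item 3, take $J^2$ gateways of rate $1/J$, of which $J$ have latency $1$ and the rest have latency $0$. Then $\varphi^{\rm opt}=1/J$. A uniformly random $J$-set has $\bar\tau\ge1-1/e$, and (11) gives $\mathsf v\ge1/(2J)$. ∎
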